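\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LB}{\mathit{LB}}
\newcommand{\rtheta}{\tilde{\theta}}
\newcommand{\esigma}{\hat{\sigma}}

\title{A Short Analysis of the Influence Maximization Algorithm IMM,\\ with or without Workarounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen found a gap in the analysis of the influence maximization algorithm IMM and proved the intended guarantee for two modified algorithms. We give a shorter, self-contained proof of the approximation ratio and the expected running time. It covers both modifications and also the original algorithm, which answers Chen's question of whether any modification is needed.
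\end{abstract}

\section{Introduction}

The IMM algorithm of Tang, Shi and Xiao~\cite{tang15} draws a random number of samples and then selects seeds greedily on those samples. Chen~\cite{chen18} observed that its analysis applies a statement about a fixed sample size to this random one. He recovered the $(1-1/e-\varepsilon)$ guarantee in two ways, by drawing the final samples afresh (IMM-W1) and by raising the confidence parameter (IMM-W2). He left open whether IMM itself has the guarantee.

We prove the guarantee for all three algorithms with one argument. The Chernoff bound holds for all sample sizes simultaneously, at no cost in its constants. Three applications of this fact give an event on which the output is good wherever the algorithm stops. The running time follows from the mean of a single waiting time.

\subsection{Background and Related Work}

Kempe, Kleinberg and Tardos~\cite{kempe03} introduced the problem of choosing $k$ seed nodes of maximum expected influence, together with the triggering model used below. Borgs et al.~\cite{borgs14} reduced the problem to maximum coverage by reverse influence sampling. TIM~\cite{tang14} and IMM~\cite{tang15} refine their method. Later algorithms based on IMM have adopted Chen's workarounds; for example, \cite{lattice} uses the second one. Recently, Seddighin~\cite{sed26} and Zhang~\cite{zhang26} removed the factor $k$ from the running time with different algorithms. We know of no earlier proof of the guarantee for unmodified IMM.

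The closest work is \cite{tang15,chen18}. We take from~\cite{tang15} the division of the error into $\varepsilon_1$ and $\varepsilon_2$, with the accompanying calculation of exponents. We take from~\cite{chen18} the view of a run as reading prefixes of one sequence drawn in advance. Lemma~\ref{lem:uniform} is classical: it rests on Ville's maximal inequality~\cite{ville39}, known for random walks as Lundberg's inequality, and Howard et al.~\cite{howard20} give a general account of such time-uniform bounds. Waiting for a prescribed number of successes is the idea behind the stopping rule of Dagum et al.~\cite{dagum00}. Our contribution is the way these tools shorten the analysis of IMM. The proof assumes no result from the papers above.

\section{Description of the Algorithm and the Result}

\subsection{RR Sets and the Probability Space}

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges, and let $1\le k\le n$. In the triggering model, each node $v$ independently chooses a random subset of its $d_v$ incoming edges to be live. As usual, we assume that this choice can be sampled in time $O(1+d_v)$. The spread $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges, including $S$ itself. Fix a $k$-set $S^\circ$ of maximum spread $\OPT\ge1$.

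A reverse-reachable (RR) set $R$ consists of the nodes that have a live path to a uniformly random root. Thus $S$ meets $R$ exactly when $S$ reaches the root, and
\begin{equation}\label{eq:rr}
\Pr\{S\cap R\neq\emptyset\}=\sigma(S)/n .
\end{equation}
A reverse search generates $R$ in time $O(w(R))$, where $w(R)=\sum_{v\in R}(1+d_v)$.

Our probability space is an infinite i.i.d.\ sequence $R_1,R_2,\dots$ of RR sets, which the algorithm reads in order. Write
\[
C_t(S)=\sum_{j\le t}\I\{S\cap R_j\ne\emptyset\},\qquad \esigma_t(S)=nC_t(S)/t,\qquad c=1-1/e .
\]
On input $R_1,\dots,R_t$, the procedure NodeSelection builds a $k$-set $S_t$ by repeatedly adding a new node of largest marginal gain in $C_t$. With one counter and one incidence list per node, this takes time $O(kn+\sum_{j\le t}|R_j|)$. Each step gains at least a $1/k$ fraction of the remaining gap to $C_t(S^\circ)$, since one of the $k$ nodes of $S^\circ$ would do so. As $(1-1/k)^k\le1/e$, we obtain the standard greedy bound
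\begin{equation}\label{eq:greedy}
\esigma_t(S_t)\ge c\,\esigma_t(S^\circ)\qquad\text{for every }t\ge1 .
\end{equation}

\subsection{IMM and the Two Workarounds}

The inputs include an accuracy $0<\varepsilon<1$ and a confidence parameter $\ell>0$. Logarithms are natural unless a base is shown. IMM first replaces $\ell$ by $\ell+\log2/\log n$; we account for this by setting $\delta=1/(2n^\ell)$. With $N=\binom nk$ and $\varepsilon'=\sqrt2\,\varepsilon$, its constants are
\[
\lambda'=\frac{(2+\frac23\varepsilon')\,n}{\varepsilon'^2}\log\frac{N\log_2n}{\delta},\qquad
\lambda^*=\frac{2n(c\alpha+\beta)^2}{\varepsilon^2},\qquad
\alpha=\sqrt{\log\frac2\delta},\qquad \beta=\sqrt{c\log\frac{2N}\delta}.
\]
For $i\ge0$, put $x_i=n/2^i$, $\theta_i=\lambda'/x_i$ and $t_i=\lceil\theta_i\rceil$. The algorithm has two steps.\footnote{For sample sizes we use only $z\le\lceil z\rceil\le z+1$, so rounding to $\lfloor z\rfloor+1$ works equally well. The reset $\ell(1+\log2/\log n)$ printed in~\cite{tang15} is also covered for $\ell\ge1$, as it amounts to a run with a parameter between $\ell$ and $2\ell$.}
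\begin{enumerate}
\item Set $\LB=1$. In round $i=1,\dots,\lfloor\log_2n\rfloor-1$, extend the sample to $t_i$ sets and compute $S_{t_i}$. If $\esigma_{t_i}(S_{t_i})\ge(1+\varepsilon')x_i$, the round \emph{succeeds}: set $\LB=\esigma_{t_i}(S_{t_i})/(1+\varepsilon')$ and leave the loop. Otherwise the round \emph{fails}.
\item Extend the sample, if necessary, to $\lceil\lambda^*/\LB\rceil$ sets. Return $S_{\rtheta}$, where $\rtheta$ is the resulting sample size.
\end{enumerate}
IMM-W1 instead performs step 2 on a fresh sequence $R'_1,R'_2,\dots$. IMM-W2 is IMM run with $\ell+\gamma$ in place of $\ell$, for a certain $\gamma\ge0$.

\subsection{Summary of the Result}

\begin{theorem}\label{thm:main}
Each of IMM, IMM-W1 and IMM-W2 returns, with probability at least $1-1/n^\ell$, a $k$-set of spread at least $(1-1/e-\varepsilon)\OPT$. The expected running time is $O((k+\ell)(n+m)\log n/\varepsilon^2)$, with $\ell+\gamma$ in place of $\ell$ for IMM-W2.
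\end{theorem}

The statements about IMM-W1 and IMM-W2 are the results of~\cite{chen18}. The statement about IMM implies the one about IMM-W2 for every $\gamma\ge0$, so we need only treat IMM and IMM-W1.

The earlier proof has four stages:
\begin{itemize}
\item a guarantee for each fixed sample size (Lemmas 3 and 4 and Theorem 1 of~\cite{tang15});
\item a proof that $\LB\le\OPT$, by a union bound over the rounds with separate cases for $x_i>\OPT$ and $x_i\le\OPT$ (Lemmas 6 and 7 of~\cite{tang15} and the appendix of~\cite{chen18});
\item a sum over the possible values of $\rtheta$, for which the workarounds are needed (Section 3 of~\cite{chen18});
\item a running time analysis with a further tail bound (Lemmas 8--10 and Theorem 3 of~\cite{tang15}).
\end{itemize}
Below, one lemma serves the first two stages, and the second needs neither the cases nor the union over rounds. The third stage disappears. The fourth uses no concentration inequality.

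\section{Proof of the Guarantee}

\subsection{A Chernoff Bound for All Sample Sizes}

\begin{lemma}\label{lem:uniform}
Fix $S\subseteq V$ and real numbers $y,\theta,\eta>0$.
\begin{enumerate}
\item[(a)] If $\sigma(S)\le y$, then
$\displaystyle\Pr\{\exists t\ge1:\ t\,\esigma_t(S)\ge(1+\eta)\,y\max(t,\theta)\}\le\exp\Big(-\frac{\eta^2y\theta}{(2+\frac23\eta)n}\Big)$.
\item[(b)] If $\sigma(S)=y$ and $\eta<1$, then
$\displaystyle\Pr\{\exists t\ge\theta:\ \esigma_t(S)\le(1-\eta)\,y\}\le\exp\Big(-\frac{\eta^2y\theta}{2n}\Big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=\eta$ in (a) and $u=-\eta$ in (b). The process
\[
Z_t=C_t(S)\log(1+u)-uyt/n
\]
is a random walk with i.i.d.\ steps and $Z_0=0$. By~\eqref{eq:rr}, $\E e^{Z_1}=(1+u\sigma(S)/n)\,e^{-uy/n}\le1$.

We claim that $\psi_T(a):=\Pr\{\max_{0\le t\le T}Z_t\ge a\}\le e^{-a}$ for every real $a$. This is clear if $a\le0$ or $T=0$. Otherwise, conditioning on the first step and using induction on $T$,
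\[
\psi_T(a)=\E\,\psi_{T-1}(a-Z_1)\le e^{-a}\,\E e^{Z_1}\le e^{-a}.
\]
Letting $T\to\infty$, the walk ever reaches $a$ with probability at most $e^{-a}$.

If the event in (a) or (b) occurs at time $t$, then
\[
Z_t\ \ge\ \big((1+u)\log(1+u)-u\big)\frac{y\max(t,\theta)}{n}\ \ge\ \frac{u^2}{2+\frac23u}\cdot\frac{y\theta}{n}.
\]
For the last step, both functions of $u>-1$ vanish at $0$ together with their first derivatives, and their second derivatives satisfy $(1+u)^{-1}\ge(1+u/3)^{-3}$. Take $a$ to be the right-hand side, and in (b) use $2+\frac23u\le2$.
\end{proof}

\subsection{The Approximation Ratio}

We may assume $\varepsilon<c$, since otherwise every output is good enough. Call a $k$-set \emph{bad} if its spread is less than $(c-\varepsilon)\OPT$. Put
\[
\theta^*=\frac{\lambda^*}{\OPT},\qquad \varepsilon_1=\frac{\varepsilon\alpha}{c\alpha+\beta}<1,\qquad \varepsilon_2=\frac{\varepsilon\beta}{c\alpha+\beta}.
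\]
Then $c\varepsilon_1+\varepsilon_2=\varepsilon$ and $\lambda^*/(2n)=\alpha^2/\varepsilon_1^2=\beta^2/\varepsilon_2^2$. Consider three events, none of which refers to the algorithm:
\begin{align*}
\cB_1&:\quad t\,\esigma_t(S)\ge(1+\varepsilon')\max(t\cdot\OPT,\lambda') &&\text{for some $k$-set $S$ and some $t\ge1$;}\\
\cB_2&:\quad \esigma_t(S^\circ)\le(1-\varepsilon_1)\OPT &&\text{for some $t\ge\theta^*$;}\\
\cB_3&:\quad \esigma_t(S)\ge c(1-\varepsilon_1)\OPT &&\text{for some bad $S$ and some $t\ge\theta^*$.}
\end{align*}
We apply Lemma~\ref{lem:uniform} with the following values of $(y,\theta,\eta)$:
\begin{itemize}
\item for $\cB_1$, part (a) with $(\OPT,\ \lambda'/\OPT,\ \varepsilon')$;
\item for $\cB_2$, part (b) with $(\OPT,\ \theta^*,\ \varepsilon_1)$;
\item for $\cB_3$, part (a) with $((c-\varepsilon)\OPT,\ \theta^*,\ \varepsilon_2/(c-\varepsilon))$, so that $(1+\eta)y=c(1-\varepsilon_1)\OPT$.
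\end{itemize}
Summing over at most $N$ sets $S$ for $\cB_1$ and $\cB_3$, and using $\varepsilon_2\le\varepsilon$ in the last line, we get
\begin{align*}
\Pr\{\cB_1\}&\le N\exp\Big(-\frac{\varepsilon'^2\lambda'}{(2+\frac23\varepsilon')n}\Big)=\frac{\delta}{\log_2n}\le\delta,\\
\Pr\{\cB_2\}&\le\exp\Big(-\frac{\varepsilon_1^2\lambda^*}{2n}\Big)=e^{-\alpha^2}=\frac\delta2,\\
\Pr\{\cB_3\}&\le N\exp\Big(-\frac{\varepsilon_2^2\lambda^*}{(2(c-\varepsilon)+\frac23\varepsilon_2)n}\Big)\le Ne^{-\beta^2/c}=\frac\delta2 .
\end{align*}
Hence, with probability at least $1-2\delta=1-1/n^\ell$, none of the three events occurs. Fix such an outcome. The rest of the argument is deterministic.

First, $\LB\le\OPT$. If no round succeeds, this holds because $\LB=1$. If round $i$ succeeds, then $\LB\ge x_i$, and the absence of $\cB_1$ gives
\[
\lambda'\le t_ix_i\le t_i\cdot\LB<\max(t_i\cdot\OPT,\lambda').
\]
The maximum must therefore be $t_i\cdot\OPT$, and so $\LB<\OPT$.

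It follows that $\rtheta\ge\lambda^*/\LB\ge\theta^*$. By~\eqref{eq:greedy} and the absence of $\cB_2$,
\[
\esigma_{\rtheta}(S_{\rtheta})\ge c\,\esigma_{\rtheta}(S^\circ)>c(1-\varepsilon_1)\OPT .
\]
Since $\cB_3$ does not occur, $S_{\rtheta}$ is not bad. This proves the approximation guarantee for IMM. For IMM-W1, define $\cB_2$ and $\cB_3$ on the sequence $R'_1,R'_2,\dots$ and use the same proof.

\subsection{The Running Time}

Let $\mu=\lambda'/n$. Since $\varepsilon<1$ and $\delta<1/2$, we have $\mu\ge(1+\sqrt2/3)\log2>1$. Thus $\theta_i=2^i\mu>1$ and $t_i\le2\theta_i$.

Let $K=\lceil8\mu\rceil$, and let $H$ be the first $t$ with $C_t(S^\circ)=K$. This is a sum of $K$ geometric variables, so $\E H=Kn/\OPT$. By~\eqref{eq:rr}, $\E w(R)=\sum_v(1+d_v)\sigma(\{v\})/n\le(n+m)\OPT/n$. Hence
\begin{equation}\label{eq:cancel}
\E w(R)\cdot\E H\le K(n+m).
\end{equation}

\emph{Rounds fail only before time $H$.} If round $i$ fails, then~\eqref{eq:greedy} gives
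\[
C_{t_i}(S^\circ)<\frac{(1+\varepsilon')x_it_i}{cn}\le\frac{2(1+\sqrt2)}{c}\,\mu<K,
\]
so $H>t_i$. Also $H\ge K>t_0$, and we regard the run as starting with a failed round $0$.

Charge each call of NodeSelection, with the generation of its input, to the most recent failed round $i$. At most two calls are charged to $i$: the call in round $i+1$ and the final call. If the final call is charged to $i$, then $\LB\ge x_i/4$. Indeed, either round $i+1$ succeeded and $\LB\ge x_i/2$, or $i=\lfloor\log_2n\rfloor-1$ and $x_i<4$. Each call charged to $i$ therefore reads at most
\[
\max\big(t_{i+1},\lceil4\lambda^*/x_i\rceil\big)\le\rho\theta_i
\]
RR sets, where $\rho=4+4\lambda^*/\lambda'$. There are at most $\log_2n$ calls, so the running time is $O(kn\log n+W)$, where
\[
W=\sum_{i\ge0}\ \sum_{j\le\rho\theta_i}w(R_j)\,\I\{H>t_i\}.
\]

For given $i$ and $j$, fix $t_i-1$ indices in $\{1,\dots,t_i\}\setminus\{j\}$. If $H>t_i$, then fewer than $K$ of the RR sets with these indices meet $S^\circ$. The latter event is independent of $R_j$ and has probability $\Pr\{H\ge t_i\}\le\Pr\{H\ge\theta_i\}$. Moreover, the $\theta_i$ double, so those not exceeding $H$ sum to at most $2H$. With~\eqref{eq:cancel}, this yields
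\[
\E W\le\rho\,\E w(R)\sum_{i\ge0}\theta_i\Pr\{H\ge\theta_i\}\le2\rho\,\E w(R)\,\E H\le2\rho K(n+m).
\]
Finally, $\log N\le k\log n$ gives $\rho K=O((\lambda'+\lambda^*)/n)=O((k+\ell)\log n/\varepsilon^2)$, which is the required bound.

For IMM-W1, replace $w(R_j)$ by $w(R_j)+w(R'_j)$ in $W$. The fresh sets are independent of $H$, so the bound at most doubles. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusion}

Chen's objection to the original deduction is valid: a guarantee for each fixed sample size does not imply one for a random sample size. The uniform guarantee is nevertheless true with the same constants, and proving it directly shortens the whole analysis. IMM can therefore be used without regenerating RR sets or enlarging $\ell$. The proof also shows that the factor $\log_2n$ inside the logarithm in $\lambda'$, which paid for the union bound over rounds, can be dropped.

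\end{document}
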